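# One Dimension Short: Worst-Case Limits on Improving Speculative Decoding via Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding (SD) is fast when a small draft model agrees with a large target model, and DistillSpec obtains this agreement by distillation. We ask how much agreement any training method can guarantee when the draft is narrower than the target. We consider sampling from models that end in a bias-free linear softmax layer, with no restriction on the network below that layer. For every even width $D$, we construct targets of width $D$ on which **every draft of width $D-1$** has acceptance rate $O_D(\log\log V/\log V)$, where $V$ is the vocabulary size. With a large enough vocabulary, one missing dimension can therefore remove the whole speedup. We then determine, up to absolute constants, the best acceptance rate that drafts of width $2\le d\le V$ can guarantee against all targets. It is $\Theta\big(\sqrt{d\log(eV/d)/V}\big)$, and targets of width $O(d\log^4(eV/d))$ already attain it. For targets whose average token entropy is at most a constant $H$, the optimal worst-case rejection rate is $(1+o(1))H/\log d$ as $d$, $D/d$ and $V/d$ tend to infinity. All of our hard targets are synthetic.

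## 1 Introduction

Sampling from a large language model takes one sequential forward pass per token. Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) saves passes by letting a cheap draft propose tokens that the target checks together. The saving is governed by the *acceptance rate*, the average overlap between the two models' next-token distributions.

DistillSpec (Zhou et al., 2024) raises this overlap through knowledge distillation (KD). Its authors compare data sources and divergences, report gains of 10–45% over standard SD, and bound the acceptance rate in terms of the on-policy distillation loss. That bound takes the loss as given. It leaves open how small the loss of a compact draft can be, and hence how far better distillation could go.

We study this question for the hidden dimension, or *width*. In the decoder-only experiment of Zhou et al., the target has width 1,024 and the draft has width 512. One might expect an ideally trained draft with half the width to retain some fixed share of the target's probability mass. We show that no such guarantee exists, even for a draft that lacks a single dimension.

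This paper makes three contributions.

1. For every even $D$, we give width-$D$ targets on which the acceptance rate of every narrower draft tends to zero as the vocabulary grows (§4.1).
2. We find the optimal worst-case acceptance rate for each draft width $2\le d\le V$, up to absolute constants. A target that is wider by a polylogarithmic factor is already as hard as an arbitrary one (§4.2).
3. We derive a ceiling that decays exponentially in the width ratio, down to a vocabulary-dependent term. We also obtain a sharp asymptotic law for low-entropy targets (§5).

The results concern sampling at positive temperature through a linear softmax layer. The ceilings hold for all training data, divergences and optimizers, and for drafts of any depth.

## 2 Related Work

**Speculative decoding (SD).** Yin et al. (2024) prove that standard SD is optimal within a class of rejection-based algorithms for a fixed pair of models. Pankratov and Alistarh (2025) bound the speed attainable with a draft tree of limited size, and Sharma (2026) derives acceptance guarantees from KL divergence. We instead fix the target and optimize over all drafts of a given width.

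**Distilling compact drafts.** Later work refines DistillSpec's objective (Samarin et al., 2026) and its use of on-policy data (Lei et al., 2026). Low-rank draft heads (Plaksin et al., 2026) and narrow draft networks (Valliappan et al., 2026) preserve much of the acceptance rate in experiments. Our results show that these successes depend on structure in the target beyond its width.

**The softmax bottleneck.** Yang et al. (2018) observed that width limits the rank of a model's logit matrix. Godey et al. (2024) relate the resulting loss to singular values. Width two suffices to predict the most likely token (see Godey and Artzi, 2026). Cyclic polytopes give narrow representations of sparse outputs (Grivas et al., 2024).

Closest to our setting, Zucchet et al. (2026) show that width $2k$ is necessary and sufficient to represent all uniform distributions on $k$ tokens of a large vocabulary. Such a threshold does not force low acceptance. On that family, width $2k-1$ still achieves overlap $1-1/k$ (Lemma A.6). For a different task, triplet comparison, Arvanitakis et al. (2026) prove that accuracy can collapse below a constant fraction of the true dimension. We obtain a collapse of distributional overlap from the loss of one dimension.

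**Techniques.** Our first target uses boxes at many scales, an idea taken from the $\varepsilon$-net lower bounds of Pach and Tardos (2013). Its analysis uses random sampling and the $k$-set bound of Clarkson and Shor (1989). Our second target is a Bloom filter (Bloom, 1970), analyzed by a standard expansion argument and the moment method of Schmidt et al. (1995).

## 3 Background: Acceptance Rate and Width

**Notation.** The vocabulary $\Omega$ has $V$ tokens. An input $x$ is drawn from a finitely supported distribution $X$, and outputs have a fixed length $T$. At a context $\rho=(x,y_{<t})$, the target and draft predict $p(\cdot\mid\rho)$ and $q(\cdot\mid\rho)$. Logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $C$ and $c_0$ for positive absolute constants, which may change between occurrences.

**Width.** A model has width $d$ if there are token embeddings $w_v\in\mathbb R^d$ and an arbitrary map $\rho\mapsto h(\rho)\in\mathbb R^d$ such that its prediction at $\rho$ is $q_{h(\rho)}$, where
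$$q_h(v)\propto\exp\langle h,w_v\rangle .$$
Any positive temperature can be absorbed into $h$. An output bias can be included at the cost of one coordinate. The draft's embeddings need not be related to the target's. Every model with full support has width at most $V$.

**Efficiency measure: acceptance rate.** A drafted token is accepted with probability
$$\beta(p,q)=\sum_v\min\{p(v),q(v)\}=1-D_{\rm TVD}(p,q)$$
(Leviathan et al., 2023). The sequence-level acceptance rate of Zhou et al., averaged over inputs, is
$$\alpha=\mathbb E_{x\sim X,\;y\sim p}\Big[\frac1T\sum_{t=1}^T\beta\big(p(\cdot\mid x,y_{<t}),\,q(\cdot\mid x,y_{<t})\big)\Big].$$
The most that distillation can guarantee is therefore
$$\alpha^*(d,D,V)=\inf_{T,\;X,\;p\text{ of width }D}\ \ \sup_{q\text{ of width }d}\ \alpha .$$
The draft is chosen with full knowledge of the target and the input distribution.

**Hard instances.** Our targets predict a distribution $p_x$ that depends only on the input. We call such an instance *$\eta$-hard for width $d$* if every choice of embeddings in $\mathbb R^d$ satisfies
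$$\mathbb E_{x\sim X}\Big[\sup_{h\in\mathbb R^d}\beta(p_x,q_h)\Big]\le\eta. \tag{1}$$
This gives $\alpha\le\eta$ for every width-$d$ draft and every $T$.

## 4 Limits of Knowledge Distillation for Speculative Decoding

### 4.1 One missing dimension

**Theorem 4.1.** *For every even $D\ge2$ there is a constant $C_D$ such that, for all $V\ge16$,*
$$\alpha^*(D-1,D,V)\le C_D\,\frac{\log\log V}{\log V}.$$
*The bound is witnessed by a hard instance in the sense of (1).*

A draft of width $D$ can copy the target. Thus, for even $D$ and unrestricted vocabulary, the guarantee is $1$ when $d\ge D$ and $0$ when $d<D$. For odd $D\ge3$, applying the theorem to $D-1$ gives the same collapse for $d\le D-2$.

The proof is in Appendix A.2. Write $D=2m$. A token is an $m$-tuple of strings, and the target is uniform on a *box*, obtained by prescribing a prefix of each string. Two coordinates per string handle all prefix lengths at once.

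If a draft covers a constant share of these boxes, then it covers many tokens simultaneously through $m$ boxes that are thin in $m$ different directions. Sampling $n$ such boxes per direction yields $mn$ halfspaces with order $n^m$ distinct regions, each lying in exactly $m$ of them. In dimension $2m-1$ there can be only $O_m(n^{m-1})$ such regions.

### 4.2 The optimal acceptance rate

The construction above needs a very large vocabulary. A wider gap between the models gives bounds with absolute constants at every vocabulary size.

**Theorem 4.2.** *Let $2\le d\le V$ and $\ell=\log(eV/d)$.*

*(a) For every integer $g\ge1$ and every $D\ge Cg^3d\ell$, a hard instance witnesses*
$$\alpha^*(d,D,V)\le C\,e^{3\ell/g}\sqrt{gd/V}.$$

*(b) For every $D$, we have $\alpha^*(d,D,V)\ge c_0\sqrt{d\ell/V}$.*

*Taking $g=\lceil\ell\rceil$ gives, for all $D\ge Cd\ell^4$,*
$$\alpha^*(d,D,V)=\Theta\Big(\sqrt{\frac{d\log(eV/d)}{V}}\Big).$$

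Appendices A.3 and A.4 contain the proofs. To see where the rate comes from, consider a target that is uniform on $k$ tokens. The uniform draft earns overlap $k/V$. A draft that lists $d/2$ of the tokens earns $d/(2k)$. These balance at order $\sqrt{d/V}$.

A better draft hashes the vocabulary into cells and selects $d/2$ cells that happen to hold unusually many likely tokens. This gains the factor $\sqrt\ell$. Part (a) shows that no draft gains more, even against a Bloom filter of width $O(d\ell^4)$. That target has $0/1$ embeddings, and hidden coordinates of size $O(\log V)$ suffice.

## 5 Consequences for DistillSpec

### 5.1 How wide must the draft be?

The following corollaries are proved in Appendix A.5.

**Corollary 5.1 (width ratio).** *For $2\le d\le V$ and every $D$, a hard instance witnesses*
$$\alpha^*(d,D,V)\le Ce^{-c_0D/d}+C(d/V)^{1/4}.$$

In particular, forcing acceptance below $\eta\le1/2$ takes only $D=O(d\log(1/\eta))$ and $V=O(d/\eta^4)$.

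Our hard targets have high entropy, whereas language models are often confident. An entropy constraint restores a guarantee, but the guarantee improves only logarithmically with width. Let $\alpha^*_H$ be defined like $\alpha^*$, with the infimum restricted to targets whose next-token entropy, averaged over their own contexts, is at most $H$.

**Corollary 5.2 (entropy).** *For $2\le d\le V$, we have $1-\alpha^*_H(d,D,V)\le H/\log(\lfloor d/2\rfloor+1)$. If $H>0$ is fixed and $d$, $D/d$ and $V/d$ tend to infinity, then*
$$1-\alpha^*_H(d,D,V)=(1+o(1))\frac{H}{\log d}.$$

### 5.2 Distillation recipe

**Training data and divergence.** Inequality (1) lets the draft choose its best hidden state for each input. The expected token-averaged TVD loss is therefore at least $1-\eta$, whether prefixes come from the draft, the target or a fixed corpus. On these instances no recipe reaches the small on-policy loss needed by the guarantee of Zhou et al.

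**Decoding strategy.** Under greedy decoding, a width-two draft with an unrestricted network can match every target token (Lemma A.6). The obstruction is specific to sampling.

### 5.3 Quality versus latency

**Speedup.** Let $\gamma$ be the block size and $c$ the cost of a draft pass relative to a target pass. On input $x$, each drafted token passes its test with probability at most $\sup_h\beta(p_x,q_h)$. The mean block efficiency on an $\eta$-hard instance is thus at most $1+\gamma\eta$. In the cost model of Zhou et al., the speedup is at most $(1+\gamma\eta)/(1+\gamma c)$. Once $\eta<c$, SD is slower than ordinary decoding at every block size.

**Lossy speculative decoding.** With lenience function $f$, the acceptance probability is $\sum_v\min\{q(v),f(p(v),\epsilon)\}$. For $f=p/\epsilon$ and $f=p/\epsilon^2$, its mean on an $\eta$-hard instance is at most $\eta/\epsilon$ and $\eta/\epsilon^2$, respectively. So the collapse in Theorem 4.1 persists for every fixed $\epsilon\in(0,1]$. This argument does not cover the third function studied by Zhou et al., $f=p^\epsilon$.

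## 6 Conclusion

The width ratio alone gives no guarantee on the acceptance rate of a distilled draft under sampling. One missing dimension can drive acceptance to zero, and a polylogarithmic width gap already produces the worst possible rate.

These are worst-case statements. We have not optimized the constants, and they give no numerical prediction at the model sizes used in DistillSpec. It remains open whether a single missing dimension causes collapse for odd $D\ge3$, and whether a constant width ratio suffices for the rate in Theorem 4.2.

## Appendix A: Proofs

### A.1 Preliminaries

We use three published facts.

- **(F1)** (Clarkson and Shor, 1989.) For fixed $k$ and $d$, a set of $N$ points in general position in $\mathbb R^d$ has $O(N^{\lfloor d/2\rfloor})$ subsets of size $k$ that a hyperplane strictly separates from the rest.
- **(F2)** (Sauer, 1972, with VC dimension $d+1$.) Given $V\ge d+1$ points $w_v\in\mathbb R^d$, there are at most $(eV/(d+1))^{d+1}$ sets of the form $\{v:\langle h,w_v\rangle>\xi\}$.
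- **(F3)** (Mallows, 1968.) Multinomial counts satisfy $\Pr(N_i\le a_i\text{ for all }i)\le\prod_i\Pr(N_i\le a_i)$.

The overlap $\beta$ is 1-Lipschitz in total variation in each argument, and there are finitely many contexts. We may therefore work with limits of targets or drafts of a given width. Returning to finite logits changes the bounds by an arbitrarily small amount.

Adding tokens of zero target probability preserves hardness. Indeed, conditioning a draft on the original vocabulary preserves its width and cannot reduce its overlap.

For a string $u$ over a fixed finite alphabet of nonnegative integers, put $z(u)=\sum_j u_j\delta^j$, with positions numbered from 1.

**Lemma A.1.** *Let $\sigma$ have length $a\ge1$, and let $u$ have length at least $a$. As $\delta\downarrow0$,*
$$\delta^{-(2a+1)}\big(z(u)-z(\sigma)\big)^2\longrightarrow\begin{cases}0&\text{if }\sigma\text{ is a prefix of }u,\\ \infty&\text{otherwise.}\end{cases}$$

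*Proof.* In the first case the difference is $O(\delta^{a+1})$. In the second, the strings first differ at some position $j\le a$. For small $\delta$, the difference then has absolute value at least $\delta^j/2\ge\delta^a/2$. ∎

### A.2 One missing dimension

Write $D=2m$. The draft's width enters only through the next lemma.

**Lemma A.2.** *For $i\in[m]$ and $j\in[n]$, let $H_{ij}=\{w\in\mathbb R^{2m-1}:\langle h_{ij},w\rangle>\xi_{ij}\}$. Call $(j_1,\dots,j_m)$ isolated if some point lies in $H_{1j_1},\dots,H_{mj_m}$ and in no $H_{ij}$ with $j\ne j_i$. At most $A_mn^{m-1}$ tuples are isolated, where $A_m$ depends only on $m$.*

*Proof.* Assume that some tuple is isolated, and fix a witness point for each isolated tuple. Raise the thresholds slightly, so that no witness changes membership and no witness satisfies an equality. Translate one witness to the origin and discard the $m$ sets containing it. At most $mn^{m-1}$ tuples use a discarded set.

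Each remaining threshold is positive, so we can put $u_{ij}=h_{ij}/\xi_{ij}$. The witness $w$ of a remaining tuple has $\langle u_{ij},w\rangle>1$ at that tuple's $m$ indices and $\langle u_{ij},w\rangle<1$ at all others. These strict inequalities survive a small perturbation of the $u_{ij}$ into general position. Distinct remaining tuples thus give distinct separable $m$-subsets of at most $mn$ points in $\mathbb R^{2m-1}$. By (F1) there are $O_m(n^{m-1})$ of them. ∎

**The target.** Fix integers $L,b\ge2$, and let $\Omega=([b]^L)^m$. A *scale* is a vector $a\in[L]^m$. A *box of scale $a$* consists of the tokens $v=(v_1,\dots,v_m)$ in which each $v_i$ has a prescribed prefix $\sigma_i$ of length $a_i$. The boxes of each scale partition $\Omega$ into equal parts.

The input is a uniform box $B$ of a uniform scale. On this input the target's logit for $v$ is
$$-\sum_{i=1}^m\delta^{-(2a_i+1)}\big(z(v_i)-z(\sigma_i)\big)^2 .$$
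Up to a term independent of $v$, this is linear in $(z(v_i),z(v_i)^2)_{i\le m}\in\mathbb R^{2m}$. By Lemma A.1, the limit $p_B$ as $\delta\downarrow0$ is uniform on $B$. Extra tokens with the all-ones embedding have limiting probability zero, so the vocabulary can be padded to any larger size.

**Served tokens.** Fix draft embeddings $w_v\in\mathbb R^{2m-1}$ and a hidden state for each box, with resulting distribution $q_B$. Let
$$K_B=\{v:q_B(v)>1/(L|B|)\}.$$
Then $|K_B|\le L|B|$. Also $K_B=\{v:w_v\in H_B\}$ for a set $H_B$ of the form in Lemma A.2. Say that $v$ is *served at scale $a$* if $v\in K_B$, where $B$ is the box of scale $a$ containing $v$.

Tokens of $B\setminus K_B$ contribute at most $1/L$ to the overlap in total. Hence $\beta(p_B,q_B)\le1/L+|K_B\cap B|/|B|$. For independent uniform $a$ and $v$, averaging gives
$$\mathbb E_B\,\beta(p_B,q_B)\le\frac1L+\Pr_{a,v}(v\text{ is served at scale }a). \tag{2}$$

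**Lemma A.3.** *Let $a,a'$ be scales with $a'_i>a_i$ for every $i$. Let $a^{(i)}$ be $a$ with its $i$-th entry replaced by $a'_i$. For uniform $v$ and every integer $n\ge1$,*
$$\Pr_v\big(v\text{ is served at all of }a^{(1)},\dots,a^{(m)}\big)\le\frac{A_m}{n}+\frac{mnL}{b}.$$

*Proof.* We prove the bound conditionally on $v\in Q$, for each box $Q$ of scale $a$. Call the boxes of scale $a^{(i)}$ inside $Q$ its *$i$-slabs*. They split $Q$ into at least $b$ equal parts. The intersections of one slab from each direction also split $Q$ into equal parts.

Draw independent uniform $i$-slabs $B_{ij}$ for $i\in[m]$ and $j\in[n]$, with replacement. Independently, draw a uniform tuple $(j_1,\dots,j_m)$. Finally, draw $v$ uniformly from $\bigcap_iB_{ij_i}$.

Given the tuple, $v$ is uniform on $Q$ and independent of the slabs $B_{ij}$ with $j\neq j_i$. For each of those slabs,
$$\Pr(v\in K_{B_{ij}})\le L|B_{ij}|/|Q|\le L/b .$$
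So $v$ avoids all of these sets except with probability at most $mnL/b$.

If $v$ avoids them and is served at every $a^{(i)}$, then $w_v$ shows that the tuple is isolated for the sets $H_{B_{ij}}$. The tuple is uniform and independent of the slabs. By Lemma A.2, it is isolated with probability at most $A_m/n$. ∎

*Proof of Theorem 4.1.* Fix $v$. Call a served scale *extreme* if, in some direction $i$, it is the last served scale on its axis-parallel line. The grid $[L]^m$ has $mL^{m-1}$ such lines, so at most a fraction $m/L$ of all scales are extreme.

If $a$ is served and not extreme, then there is an $a'$ as in Lemma A.3 for which $v$ is served at every $a^{(i)}$. For each $a$ there are at most $L^m$ choices of $a'$. By (2), Lemma A.3 and a union bound,
$$\mathbb E_B\,\beta(p_B,q_B)\le\frac{1+m}{L}+L^m\Big(\frac{A_m}{n}+\frac{mnL}{b}\Big).$$
With $n=L^{m+1}$ and $b=L^{2m+3}$, the right side equals $(1+2m+A_m)/L$. The embeddings and hidden states were arbitrary, so (1) holds with this value.

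The construction uses $L^{m(2m+3)L}$ tokens. For large $V$, take the largest $L$ that fits and pad the vocabulary. This $L$ is $\Omega_m(\log V/\log\log V)$. The remaining values of $V$ are covered by increasing $C_D$. ∎

### A.3 A hard target of small width

**Parameters.** Put $t=g(d+1)$, $n=4g+1$ and $M=2nt$. We may assume $V\ge e^2t$, since otherwise the bound in Theorem 4.2(a) exceeds 1 for a suitable $C$.

Let $r$ be the least integer with $\theta:=(1-1/n)^r\le\sqrt{t/V}$. Since $1/n\le-\log(1-1/n)\le1/(n-1)$,
$$\tfrac45\sqrt{t/V}\le\theta\le\sqrt{t/V},\qquad 2g\log(V/t)\le r\le1+\tfrac n2\log(V/t). \tag{3}$$
In particular, $rM\le Cg^3d\ell$.

**The target.** Take hash functions $\phi_1,\dots,\phi_r:\Omega\to[M]$. An input $x=(U_1,\dots,U_r)$ consists of independent uniform subsets of $[M]$, each of size $M/n=2t$. The logit of $v$ is
$$-\lambda\,\big|\{i:\phi_i(v)\in U_i\}\big| .$$
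This model has width $rM$, with each token embedded as the concatenated indicators of its hash values. Let
$$S_x=\{v:\phi_i(v)\notin U_i\text{ for all }i\}.$$
When $S_x$ is nonempty, the limit $p_x$ as $\lambda\to\infty$ is uniform on $S_x$. Taking $\lambda=2\log V$ already comes within total variation $1/V$ of it. Extra tokens with the all-ones embedding again have limiting probability zero.

**Lemma A.4.** *The hash functions can be chosen so that:*

*(i) every set $J$ of $t$ tokens has $\Pr_x(J\subseteq S_x)\le(e^{\ell/g}\theta)^t$;*

*(ii) $\mathbb E_x[1/(1+|S_x|)]\le2/(\theta V)$.*

*Proof.* Choose all hash values independently and uniformly. Fix $J$ and reveal its $rt$ hash values in order. Each one repeats an earlier value of the same hash function with conditional probability at most $t/M\le1/(8g)$. With $u=\lceil rt/g\rceil$, the probability of at least $u$ repeats is at most
$$\binom{rt}{u}(8g)^{-u}\le(e/8)^u\le e^{-rt/g}\le(V/t)^{-2t},$$
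where the last step uses (3). There are at most $(eV/t)^t$ sets $J$. Hence, except with probability $(et/V)^t\le e^{-t}<1/2$, every $J$ satisfies $\sum_i|\phi_i(J)|\ge(1-1/g)rt$.

The set $U_i$ avoids $k$ given elements with probability at most $(1-1/n)^k$. On the event above, therefore,
$$\Pr_x(J\subseteq S_x)\le\theta^{(1-1/g)t}.$$
This gives (i), because $1/\theta\le e^\ell$ by (3).

For fixed $x$ and random hashes, $|S_x|$ is binomial with parameters $V$ and $\theta$. Thus $\mathbb E[1/(1+|S_x|)]\le1/(\theta V)$. By Markov's inequality, (ii) holds with probability at least $1/2$. Some choice of hashes therefore has both properties. ∎

Fix such hashes, and put $\kappa=e^{1+3\ell/g}\theta$.

**Lemma A.5.** *Fix any embeddings in $\mathbb R^d$. With probability at least $1-d/V$ over $x$, every set $K=\{v:\langle h,w_v\rangle>\xi\}$ satisfies $|S_x\cap K|\le t+\kappa|K|$.*

*Proof.* Fix $K$ and let $j=\lceil\max\{t,\kappa|K|\}\rceil$. Apply Markov's inequality to the number of $t$-subsets of $S_x\cap K$. By Lemma A.4(i),
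$$\Pr(|S_x\cap K|\ge j)\le\frac{\binom{|K|}{t}(e^{\ell/g}\theta)^t}{\binom jt}\le\Big(\frac{e^{1+\ell/g}\theta|K|}{j}\Big)^t\le e^{-2(d+1)\ell}.$$
By (F2) there are at most $e^{(d+1)\ell}$ sets $K$. The total failure probability is at most $e^{-(d+1)\ell}\le d/V$. ∎

*Proof of Theorem 4.2(a).* Suppose that $S_x$ is nonempty and the conclusion of Lemma A.5 holds. Each level set $\{q_h>u\}$ with $u>0$ has the form in that lemma. So, for all $h$ simultaneously,
$$\beta(p_x,q_h)=\int_0^{1/|S_x|}\big|S_x\cap\{q_h>u\}\big|\,du\le\frac{t}{|S_x|}+\kappa\le\frac{2t}{1+|S_x|}+\kappa .$$
Here we used $\int_0^\infty|\{q_h>u\}|\,du=1$. The final bound also holds when $S_x$ is empty, since it then exceeds 1. By Lemma A.4(ii) and (3),
$$\mathbb E_x\sup_h\beta(p_x,q_h)\le\frac dV+\frac{4t}{\theta V}+\kappa\le\big(6+e^{1+3\ell/g}\big)\sqrt{t/V}.$$
The claim follows from $t\le2gd$. ∎

### A.4 A draft that attains the rate

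Let $s=\lfloor d/2\rfloor$. Label each token with a string consisting of a *block* index in $[s]$, then $\lceil\log_2(2V)\rceil$ bits, then a unique identifier in $[V]$. Write $z(v)$ for the value of $z$ on this label, and set
$$w_v=\big(z(v),z(v)^2,\dots,z(v)^{2s}\big).$$
The available logits are then all polynomials in $z(v)$ of degree at most $2s$, up to an irrelevant constant. For a power of two $N\le2V$, the first $\log_2N$ bits split each block into $N$ *cells*.

**Lemma A.6.** *For any labeling, the following distributions can be approximated arbitrarily well as $\delta\downarrow0$:*

*(i) any distribution supported on at most $s$ tokens;*

*(ii) the uniform distribution on a nonempty union of cells, one from each block, for a common $N$.*

*Proof.* Part (i) is the usual cyclic-polytope argument. For small $\delta$ the values $z(v)$ are distinct. Let $R$ be a polynomial of degree less than $s$ that interpolates the desired log-probabilities on the support $S$. Use the logit $R(z)-\lambda\prod_{v\in S}(z-z(v))^2$ and let $\lambda\to\infty$.

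For (ii), let $\sigma_1,\dots,\sigma_s$ be the prefixes defining the cells. They have common length $a=1+\log_2N$. Use the logit
$$-\delta^{-(2a+1)-2(s-1)}\prod_{i=1}^s\big(z-z(\sigma_i)\big)^2 .$$
For a token in block $i$, each factor with $i'\ne i$ equals $\delta^2((i-i')^2+o(1))$. By Lemma A.1, the logit tends to $0$ if the token is in the chosen cell and to $-\infty$ otherwise. ∎

Put $\Lambda=\frac1{11}\log(eV/s)$ and $\omega=\sqrt{s\Lambda/V}$.

**Lemma A.7.** *Suppose $\Lambda\ge1$, and choose all blocks and bits independently and uniformly. Fix any distribution $p$ on $\Omega$. Consider the best overlap with $p$ among the uniform distribution on $\Omega$ and the distributions of Lemma A.6. Its expectation is at least $\omega/96$.*

*Proof.* We have $\omega^2=\Lambda e^{1-11\Lambda}\le e^{-10\Lambda}$. Set $k_0=\omega V$, so that $\omega k_0=s\Lambda$. Order the probabilities as $p_{(1)}\ge p_{(2)}\ge\cdots$.

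*Choosing a scale.* We are done if the uniform distribution has overlap at least $\omega/4$. By Lemma A.6(i), we are also done if the top $s$ tokens have mass at least $\omega/4$. Assume that neither holds.

Then fewer than $k_0/4$ tokens have probability at least $1/V$, and the others have total mass below $\omega/4$. So the ranks in $(s,k_0]$ carry mass greater than $1/2$. Since $\sum_{k\le k_0}k^{-1/2}\le2\sqrt{k_0}$, some integer $k\in(s,k_0]$ satisfies
$$p_{(k)}\ge\frac1{4\sqrt{kk_0}}=\frac{u}{4k_0},\qquad u:=\sqrt{k_0/k}\ge1 .$$
Call the top $k$ tokens *heavy*. Let $N$ be the power of two in $[u/\omega,2u/\omega)$. Since $u/\omega=V/\sqrt{kk_0}\le V$, we have $e^{5\Lambda}\le N\le2V$. The mean number of heavy tokens per cell is
$$\mu=\frac{k}{sN}\in\Big(\frac{\Lambda}{2u^3},\frac{\Lambda}{u^3}\Big].$$

*Finding crowded cells.* Let $j=\lceil\Lambda/u\rceil$. We claim that each block, with probability at least $1-1/e$, has a cell containing at least $j$ heavy tokens. If $j=1$, the failure probability is $(1-1/s)^k\le1/e$.

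If $j\ge2$, then $u<\Lambda$ and $j\le2\Lambda/u$. Hence $j/\mu\le4u^2$. Moreover, $k=s\Lambda/(\omega u^2)\ge e^{5\Lambda}/\Lambda\ge2\Lambda\ge j$. A given cell contains exactly $j$ heavy tokens with probability
$$\binom kj(sN)^{-j}\Big(1-\frac1{sN}\Big)^{k-j}\ge\Big(\frac\mu j\Big)^je^{-2\mu}\ge\exp\Big(-\frac{4\Lambda\log(2u)}{u}-2\Lambda\Big)\ge e^{-5\Lambda}\ge\frac1N .$$
Here we used $\log(2u)/u\le2/e<3/4$. By (F3), the block fails with probability at most $(1-1/N)^N\le1/e$. This proves the claim.

*Bounding the overlap.* The number of successful blocks is at most $s$ and has mean at least $s/2$. So it is at least $s/4$ with probability at least $1/3$. In each block choose a cell with the most heavy tokens, breaking ties by a fixed rule. Let $K$ be the union of these cells. On the event above, the number $Z$ of heavy tokens in $K$ satisfies
$$Z\ge\frac{s\Lambda}{4u}=\frac{\omega k_0}{4u}.$$

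The choice of cells depends only on the labels of heavy tokens. Conditionally on those labels, the number $Y$ of other tokens in $K$ has mean at most $V/N\le k_0/u$. So $Y\le2k_0/u$ with conditional probability at least $1/2$.

With probability at least $1/6$, both bounds hold. The uniform distribution on $K$ then has overlap at least
$$\min\Big\{\frac{Zu}{4k_0},\frac{Z}{Z+Y}\Big\}\ge\min\Big\{\frac{\omega}{16},\frac{\omega}{\omega+8}\Big\}=\frac{\omega}{16}. \qquad ∎$$

*Proof of Theorem 4.2(b).* If $\Lambda<1$, the top $s$ tokens have mass at least $s/V>e^{-10}$ in every context. Lemma A.6(i) then suffices, because $d\ell\le V$.

Otherwise, apply Lemma A.7 in every context. The distribution of contexts depends only on the target and $X$. By averaging, one labeling achieves mean overlap at least $\omega/96$. Since $s\ge d/3$ and $11\Lambda\ge\ell$, we have $\omega\ge\sqrt{d\ell/(33V)}$. ∎

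### A.5 The corollaries

*Proof of Corollary 5.1.* Apply Theorem 4.2(a) with $g=12$ to a vocabulary of size $V'\ge d$. For an absolute constant $C_1$, it gives a $C(d/V')^{1/4}$-hard instance whenever $D\ge C_1d\log(eV'/d)$.

If $D<2C_1d$, the corollary is trivial after increasing $C$. Otherwise take
$$V'=\min\big\{V,\lfloor de^{D/(2C_1d)}\rfloor\big\}.$$
This choice meets the condition. Pad the vocabulary to size $V$ as in Appendix A.3. ∎

*Proof of Corollary 5.2.* Every token outside the top $s=\lfloor d/2\rfloor$ has probability at most $1/(s+1)$. The total mass of these tokens is therefore at most the entropy divided by $\log(s+1)$. By Lemma A.6(i), the draft can approximate $p$ conditioned on its top $s$ tokens. Averaging over contexts gives the upper bound on rejection.

For the lower bound, fix $\eta\in(0,1)$. By Corollary 5.1 there is an integer $R$, depending only on $\eta$, such that some instance with width $Rd$ and $Rd$ tokens is $\eta$-hard for width $d$. Its entropy is at most $\log(Rd)$.

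Eventually $D\ge Rd+2$, $V\ge Rd$ and $\log(Rd)\ge H$. Use one extra coordinate to suppress the additional tokens. Use another to create a new input on which the target is arbitrarily close to deterministic. Give the hard inputs total probability $(1-\eta)H/\log(Rd)$, and give the rest to the new input.

For sufficiently large finite logits, the average entropy is at most $H$. Every width-$d$ draft then has rejection rate at least $(1-\eta)^3H/\log(Rd)$, where the third factor $1-\eta$ absorbs the passage to finite logits. Let $d\to\infty$ and then $\eta\to0$. ∎
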